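# Iterative positive thresholding has doubly exponential worst-case settling time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative positive thresholding algorithm (IPTA) converges linearly on the nonnegative $\ell_1$ regularization problem. We determine how long it can take to reach its asymptotic regime, for finite-dimensional rational data of bit size $L$, a constant stepsize and exact arithmetic. With no injectivity or complementarity assumption, the support repeats with period at most two, and the error ratio is within $2^{-L}$ of the asymptotic rate, after $2^{2^{\mathrm{poly}(L)}}$ iterations. Both exponentials are needed. For the stepsize $1/\|K\|^2$, there are problems with $O(m)$ unknowns, polynomial size and bounded condition number on which the error shrinks by a factor $100$ in each of the first $2^{2^m}$ iterations, although the asymptotic rate is at least $0.99$. Distinguishing an asymptotic rate of at most $0.01$ from one of at least $0.99$ is EXPTIME-hard. Analogous lower bounds hold for every admissible rational stepsize and for iterative soft thresholding. The hard problems violate strict complementarity.

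**KEYWORDS**
Nonnegative sparse optimization; Iterative thresholding; Support identification; Linear convergence rate; Computational complexity

## 1. Introduction

Nonnegative sparse solutions of linear inverse problems are commonly computed from the model

$$\min_{u\in\mathbb R^N_+}\ \frac12\|Ku-h\|^2+\sum_{k=1}^N\omega_ku_k,\qquad \omega_k>0. \tag{1}$$

Zhang, Hu, Yu and Wang [21] solve (1) by the iterative positive thresholding algorithm (IPTA), a one-sided version of the iterative soft thresholding algorithm (ISTA) [7]. They show that the iterates converge to a solution $\bar u$. Under their positive orthogonal sparsity pattern (POSP) condition, which holds whenever $K$ is injective, they also obtain $\lambda<1$ and $M$ with

$$\|u^{n+1}-\bar u\|\le\lambda\|u^n-\bar u\|\quad\text{for } n>M. \tag{2}$$

Two questions remain. What is the best $\lambda$? After how many iterations do the observed rate and the observed support become the final ones?

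Linear convergence of the ISTA was proved under structural conditions in [3,10], and without any condition by Garrigos, Rosasco and Villa [9]. Under strict complementarity, the support is identified in finite time and the rate comes from a linear recursion [10,12,20]. Nutini, Schmidt and Hare [15] bound the identification time when the problem is also strongly convex. Without strict complementarity, [9] bounds the number of iterates whose support leaves a certain *extended* support. For rational data, these bounds are at most singly exponential in the input size. They do not describe what happens inside the extended support, which is where the rate is decided.

This paper treats both questions for rational data and a constant stepsize.

- Every instance of size $L$ settles within $2^{2^{\mathrm{poly}(L)}}$ iterations (Theorem 3.1).
- Well-conditioned instances with a unique solution can need $2^{2^{L^c}}$ iterations, for some $c>0$ (Theorem 3.5).
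- On such instances, approximating the best $\lambda$ in (2) is EXPTIME-hard (Theorem 3.8). Hence it cannot be done in polynomial time, and this conclusion uses no unproved hypothesis.
- When the solution set is a segment, deciding membership in the support of $\bar u$ is EXPTIME-hard, and $\bar u$ can have doubly exponentially many digits (Corollary 3.11).

For comparison, the Lasso homotopy path has singly exponential worst-case length [14], and PSPACE-hardness is known for predicting the simplex method [8] and online gradient descent [5]. Iterated rectifier networks without symmetry or contractivity are studied in [2].

Several tools are borrowed. The upper bound combines the finite-length argument for descent methods [1], made uniform in the spirit of [6], with observability, which is used for conewise linear systems in [4]. Binary counters, and the use of graded weights to make a symmetric network imitate a directed one, come from the theory of Hopfield networks [16,19]. The encoding of Turing machines is that of Siegelmann and Sontag [18]. The new mechanism behind Theorem 3.5 is a counter in which every increment *multiplies* the elapsed time by a constant.

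Section 2 collects notation and arithmetic estimates. Section 3 proves the upper bound, the lower bound and the hardness results, in that order.

## 2. Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+$ for the entrywise positive part, $\mathbf 1$ for the vector of ones, and $P_C$ and $\mathrm d_C$ for the projection onto and the distance to $C$. The *size* of a rational object is the length of its binary encoding. The symbol $\mathrm{poly}$ denotes a polynomial in the size of the input, which may change from line to line.

Parts (a) and (b) below are standard [17]. Part (c) is Hoffman's error bound [11], with the constant estimated by subdeterminants [17, Chapter 10].

**Lemma 2.1.** *Let $A$ be a rational matrix of size $L$.*

(a) *The positive singular values of $A$ lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The orthogonal projections onto its kernel and range are rational of polynomial size.*

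(b) *A solvable rational linear program has a solution of polynomial size.*

(c) *If $b$ is real and $X=\{x:Ax\le b\}\neq\emptyset$, then $\mathrm d_X(x)\le2^{\mathrm{poly}}\|(Ax-b)_+\|$ for all $x$.*

**Lemma 2.2.** *Let $A$ be a rational symmetric matrix of size $L$, with distinct eigenvalues $\mu_k$ and spectral projections $E_k$. Let $c,z$ be rational vectors of size at most $L'$. Then $|\mu_k-\mu_l|\ge2^{-\mathrm{poly}(L)}$ for $k\ne l$, and $\langle c,E_kz\rangle$ is zero or has modulus at least $2^{-L'\mathrm{poly}(L)}$.*

***Proof.*** After clearing denominators, we may assume that $A,c,z$ are integral. The first claim is Mahler's root separation bound [13] for the minimal polynomial $\pi$ of $A$. Put $\pi_k(X)=\pi(X)/(X-\mu_k)$, so that $E_k=\pi_k(A)/\pi_k(\mu_k)$. The number $\langle c,\pi_k(A)z\rangle\in\mathbb Z[\mu_k]$ is an algebraic integer of degree at most $L$, whose conjugates have modulus at most $2^{L'\mathrm{poly}(L)}$. If it is nonzero, the product of its conjugates has modulus at least $1$. This gives the second claim. □

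A *cone system* consists of a rational symmetric $d\times d$ matrix $T$ with $\|T\|\le1$ and a set $Z$ of constrained indices. With $C=\{x:x_i\ge0\text{ for }i\in Z\}$, its *orbits* are the sequences

$$x^0\in C,\qquad x^{n+1}=P_C(Tx^n).$$

An index $n$ is a *switch* of the orbit if $Z\cap\mathrm{supp}(x^{n+2})\ne Z\cap\mathrm{supp}(x^n)$. We compare iterates two steps apart because $T$ may have negative eigenvalues.

## 3. Asymptotic regime of the iterative positive thresholding algorithm

We study the algorithm of [21] with a constant stepsize.

**Algorithm IPTA.** Given $u^0\ge0$ and $s$ with $0<s\|K\|^2<2$, set

$$u^{n+1}=\big(u^n-sK^*(Ku^n-h)-s\omega\big)_+ .$$

An *instance* is a rational tuple $(K,h,\omega,u^0,s)$ of this kind. Let $S$ be the solution set of (1). By [21, Theorem 3.2], $u^n$ converges to some $\bar u\in S$. An index $n$ is a *switch* if $\mathrm{supp}(u^{n+2})\ne\mathrm{supp}(u^n)$.

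### 3.1. *Upper bound on the settling time*

**Theorem 3.1.** *There is a polynomial $P$ such that the following assertions hold for every instance of size $L$, with $M=2^{2^{P(L)}}$.*

(a) *There are at most $2^{P(L)}$ switches, and all of them are smaller than $M$.*

(b) *The rate $\rho:=\lim_n\|u^n-\bar u\|^{1/n}$ exists and is less than $1$. It is zero or a singular value of a submatrix of $I-sK^*K$, and*
$$(1-2^{-L})\rho\,\|u^n-\bar u\|\le\|u^{n+1}-\bar u\|\le\rho\,\|u^n-\bar u\|\quad\text{for }n\ge M.$$

(c) *The limit $\bar u$ is rational, of size at most $M$.*

In particular, $\rho$ is the best constant in (2). The proof uses three lemmas.

**Lemma 3.2.** *There are $n_0\le2^{\mathrm{poly}}$, index sets $Z\subseteq J$ and a rational $u^*\in S$ of polynomial size, supported in $J\setminus Z$, with the following properties. For $n\ge n_0$ one has $J\setminus Z\subseteq\mathrm{supp}(u^n)\subseteq J$. The vectors $x^n=(u^n-u^*)_J$, $n\ge n_0$, form an orbit of the cone system with matrix $(I-sK^*K)_{JJ}$ and constrained set $Z$.*

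***Proof.*** All solutions have the same image under $K$, and hence the same gradient $\bar g=K^*(K\bar u-h)+\omega\ge0$. Thus
$$S=\{u\ge0:Ku=K\bar u,\ \langle\bar g,u\rangle\le0\}.$$
Once a support is fixed, the optimality conditions are linear. So some solution, and therefore $K\bar u$ and $\bar g$, are rational of polynomial size.

For $v\in S$, put $y=(I-sK^*K)(u^n-v)$, so that $u^{n+1}=(v+y-s\bar g)_+$. If $\bar g_i=0$, then $|u_i^{n+1}-v_i|\le|y_i|$. Otherwise $v_i=0$ and $(u_i^{n+1})^2+2s\bar g_iu_i^{n+1}\le y_i^2$. Hence
$$\|u^{n+1}-v\|^2\le\|u^n-v\|^2-s(2-s\|K\|^2)\|K(u^n-v)\|^2-2s\langle\bar g,u^{n+1}\rangle .$$
By Lemma 2.1(a), $2-s\|K\|^2\ge2^{-\mathrm{poly}}$. Summation gives some $k\le n$ with $\|K(u^k-\bar u)\|^2+\langle\bar g,u^k\rangle\le2^{\mathrm{poly}}/n$. Since the distance to each solution is nonincreasing, Lemma 2.1(c) yields
$$\|u^n-\bar u\|\le2\,\mathrm d_S(u^k)\le2^{\mathrm{poly}}n^{-1/2}.$$

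Let $J=\{i:\bar g_i=0\}$. By Lemma 2.1(b), we can choose $\delta=2^{-\mathrm{poly}}$ such that $s\bar g_i>\delta$ for $i\notin J$ and such that, for every index set $Z$, the value $\min_{u\in S}\sum_{i\in Z}u_i$ is zero or exceeds $N\delta$. Take $Z=\{i\in J:\bar u_i\le\delta\}$. For this set the minimum is zero, and it is attained at some $u^*$ of polynomial size.

After $2^{\mathrm{poly}}$ iterations we have $\|u^n-\bar u\|<\delta$. From the next iteration on, the coordinates outside $J$ vanish and those in $J\setminus Z$ are positive. The assertion follows. □

**Lemma 3.3.** *For each cone system there is $\kappa=2^{-\mathrm{poly}}$ such that every orbit with $x^1\neq0$ never vanishes and, with $y^n=x^n/\|x^n\|$, satisfies*
$$\|x^{n+1}\|\ge\kappa\|x^n\|\quad(n\ge d),\qquad\sum_{n}\|y^{n+2}-y^n\|\le2^{\mathrm{poly}} .$$
*These bounds depend only on the size of $T$, and not on $x^0$.*

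***Proof.*** The vector $x^{n+2}-Tx^{n+1}$ is nonnegative and supported in $Z$. Therefore
$$\|x^{n+1}\|^2=\langle Tx^n,x^{n+1}\rangle=\langle x^n,Tx^{n+1}\rangle\le\langle x^n,x^{n+2}\rangle,$$
and the orbit never vanishes. With $\lambda_n=\|x^{n+1}\|/\|x^n\|\le1$ and $\Delta_n=\|y^{n+2}-y^n\|$, this inequality reads
$$\lambda_{n+1}-\lambda_n\ge\tfrac12\lambda_{n+1}\Delta_n^2. \tag{3}$$

Let $D_n$ be the coordinate projection onto $Z^c\cup\mathrm{supp}(x^n)$, so that $x^{n+1}=D_{n+1}Tx^n$. Put $V_0=\mathbb R^d$ and $V_{j+1}=D_{j+1}TV_j$. Since $0\ne x^j\in V_j$, there is $j<d$ with $\dim V_{j+1}=\dim V_j$. Then $D_{j+1}T$ is injective on $V_j$. Lemma 2.1(a), applied to $D_{j+1}TP_{V_j}$, gives $\lambda_j\ge\kappa$. By (3), $\lambda_n\ge\kappa$ for $n\ge d$.

Let $\Lambda$ consist of $0$, $1$ and the singular values of all submatrices of $T$. Then $|\Lambda|\le d4^d+2$. Between consecutive points $a<b$ of $\Lambda$, define $\psi(\lambda)=\sqrt{(\lambda-a)(b-\lambda)}$. We claim that
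$$\psi(\lambda_{n+1})\le\Delta_n. \tag{4}$$

To see this, put $B=D_{n+2}TD_{n+1}$, $y=y^{n+1}$ and $\lambda=\lambda_{n+1}\in[a,b]$. Then $By=\lambda y^{n+2}$ and
$$B^*By=\lambda\big(\lambda_ny+D_{n+1}T(y^{n+2}-y^n)\big).$$
So $B^*By-\lambda^2y$, which is the component of $B^*By$ orthogonal to $y$, has norm at most $\lambda\Delta_n$. On the other hand, $(B^*B-a^2I)(B^*B-b^2I)$ is positive semidefinite. As in Temple's inequality, this gives
$$\|B^*By-\lambda^2y\|^2\ge(\lambda^2-a^2)(b^2-\lambda^2)\ge\lambda^2\psi(\lambda)^2,$$
and (4) follows.

Let $\phi(\lambda)=\int_0^\lambda dt/\psi(t)$, so that $\phi(1)\le\pi|\Lambda|$. The interval $[0,1]$ splits into at most $2|\Lambda|$ intervals on which $\psi$ is monotone. For all but $2|\Lambda|$ indices $n\ge d$, the numbers $\lambda_{n+1}$ and $\lambda_{n+2}$ lie in the same one. For these $n$, (3) and (4) give
$$\frac2\kappa\big(\phi(\lambda_{n+2})-\phi(\lambda_{n+1})\big)\ge\frac{\Delta_{n+1}^2}{\max\{\Delta_n,\Delta_{n+1}\}}\ge\Delta_{n+1}-\frac{\Delta_n}4,$$
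where $0/0=0$. Summing, and using $\Delta_n\le2$ for the remaining indices, we obtain $\sum_n\Delta_n=O(d+|\Lambda|/\kappa)$. □

**Lemma 3.4.** *Every orbit of a cone system has at most $2^{\mathrm{poly}}$ switches.*

***Proof.*** Replace $T$ by $\begin{pmatrix}0&T\\T&0\end{pmatrix}$, constrain both copies of $Z$, and place $x^n$ in copy $n\bmod2$. This preserves the switches.

Let $f(k)$ be the supremum of the number of switches over all cone systems given by a principal submatrix of the doubled matrix and at most $k$ constrained indices, and over all orbits that start in one copy. Clearly $f(0)=0$. It suffices to prove
$$f(k)\le2^{\mathrm{poly}}\big(f(k-1)+1\big) \tag{5}$$
with one polynomial for all $k$.

Fix such a system $(T,Z)$, of dimension $d$, and such an orbit. Define $\mathcal Ox=((T^jx)_Z)_{0\le j<d}$ and $U=\ker\mathcal O$. Both $U$ and $U^\perp$ are $T$-invariant, and the vectors in $U$ vanish on $Z$. Hence $z^n=P_{U^\perp}x^n$ is also an orbit, and $(Tz^n)_Z=(Tx^n)_Z$.

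If $z^1=0$, there is at most one switch. Otherwise we apply Lemma 3.3 to $z^n$, with $y^n=z^n/\|z^n\|$ and $\Delta_n=\|y^{n+2}-y^n\|$. By Lemma 2.1(a), we may also assume that $\|\mathcal Oz\|\ge\kappa\|z\|$ on $U^\perp$.

Let $n\ge d$, and let $\eta$ be the largest of the numbers $|(Tz^l)_i|$ with $i\in Z$ and $n\le l<n+d$. For these $l$, both $z^{l+1}-Tz^l$ and $z^{l+1}_Z$ have norm at most $\sqrt d\,\eta$. Thus $\|(T^jz^{n+1})_Z\|\le(j+1)\sqrt d\,\eta$ for $j<d$, and
$$\kappa^2\|z^n\|\le\|\mathcal Oz^{n+1}\|\le d^2\eta .$$
Since $\|z^l\|$ is nonincreasing, any $d$ consecutive times beyond $d$ contain a time $l$ such that
$$|(Ty^l)_i|\ge\delta:=\kappa^2/d^2\quad\text{for some }i\in Z. \tag{6}$$

By Lemma 3.3, the times $n\ge d$ split into at most $2^{\mathrm{poly}}$ intervals $[n_1,n_2]$ with $\sum_{n_1\le n<n_2}\Delta_n<\delta$, the last one unbounded. An interval with fewer than $d$ elements contains fewer than $d$ switches. In any other interval, choose $l$ and $i$ as in (6). Throughout this interval, $(Tx^n)_i$ has a fixed strict sign when $n\equiv l\pmod2$. At the other times it vanishes, because of the doubling.

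If the sign is positive, drop the constraint on $i$. If it is negative, delete coordinate $i$. In both cases the iterates with $n_1<n\le n_2+1$ form part of an orbit with fewer constrained indices, and coordinate $i$ causes no switch among them. So the interval contains at most $f(k-1)+2$ switches. This proves (5). □

***Proof of Theorem 3.1.*** Lemmas 3.2 and 3.4 bound the number of switches. To locate them, take $x^n$ and $T=(I-sK^*K)_{JJ}$ from Lemma 3.2, and let $D_n$ be the coordinate projection onto $\mathrm{supp}(u^n)$.

Fix $n>n_0$, and let $n'\le\infty$ be the first switch with $n'\ge n$. Put $B=D_{n+1}TD_n$ and $A=B^*B=\sum_k\mu_kE_k$, where $0\le\mu_k\le1$. Up to time $n'+1$ we have
$$x^{n+2j}=A^jx^n,\qquad x^{n+2j+1}=BA^jx^n. \tag{7}$$

Suppose that $n<n'<\infty$. For some $i\in Z$, exactly one of $(Tx^{n'-1})_i$ and $(Tx^{n'+1})_i$ is positive. These numbers are consecutive terms of a sequence
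$$j\mapsto\sum_k\langle c,E_kx^n\rangle\mu_k^j,$$
where $c$ is a row of $T$ or of $TB$. The vector $x^n$ has size at most $n\cdot\mathrm{poly}$. By Lemma 2.2, either the sequence vanishes for $j\ge1$, or its leading nonzero term exceeds the sum of the others in modulus for all $j\ge n2^{\mathrm{poly}}$. Hence $n'\le n2^{\mathrm{poly}}$. Applying this at most $2^{\mathrm{poly}}$ times proves (a).

Now fix $n\le2^{2^{\mathrm{poly}}}$ beyond $n_0$ and beyond all switches. By (7), the limit $\bar x$ of the orbit is the projection of $x^n$ onto $\ker(A-I)$, and $B\bar x=\bar x$. This proves (c), and it gives
$$\|u^{n+j}-\bar u\|^2=\sum_{\mu_k<1}\langle x^n,E_kx^n\rangle\,\mu_k^j\qquad(j\ge0).$$
So $\rho^2$ is the largest $\mu_k$ with a nonzero coefficient in this sum, or $0$ if there is none. The upper estimate in (b) follows. If $\rho>0$, Lemma 2.2 shows that the leading term is at least a fraction $1-2^{-L}$ of the sum for $j\ge n2^{\mathrm{poly}}$. This gives the lower estimate. □

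### 3.2. *Lower bound on the settling time*

For the rest of the paper, fix rational numbers $s,a,b$ with
$$0<s<2,\qquad(1-s)_+<a<b<1.$$
An instance with stepsize $s$ is called *standard* if
$$\|K\|=1,\qquad K^*K\succeq\frac{1-b}{2s}I,\qquad\omega=\mathbf 1,\qquad u^0=0,\qquad S=\{\mathbf e_1\},$$
where $\mathbf e_1$ is the first unit vector, and if the ISTA with the same data generates the same iterates.

**Theorem 3.5.** *For each $m$, one can construct in time polynomial in $m$ a standard instance with $N=O(m)$ such that*
$$\|u^{n+1}-\bar u\|\le a\|u^n-\bar u\|\quad\text{for all }n\le2^{2^m},\qquad\text{but}\qquad\rho\ge b .$$
*Moreover, some index enters the support for the first time after iteration $2^{2^m}$ and never leaves it.*

Fix rationals $\sigma,\tau$ with $(1-s)_+<\sigma<\tau<a$. A *hitting problem* consists of a rational symmetric matrix $T$ with spectrum in $[\sigma,\tau]$, a nonzero rational vector $x^0\ge0$ and a nonempty index set $F$. Its *hitting time* $n_F\le\infty$ is the first $n$ at which the orbit $x^{n+1}=(Tx^n)_+$ has a positive coordinate in $F$.

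**Lemma 3.6.** *From a hitting problem one can construct in polynomial time a standard instance, with five more unknowns, such that $\|u^{n+1}-\bar u\|\le a\|u^n-\bar u\|$ for $n\le n_F$. One of its coordinates, $y$, is positive exactly at the times $n\ge n_F+3$. Moreover, $\rho\le a$ if $n_F=\infty$, and $\rho\ge b$ otherwise.*

***Proof.*** Rescale so that $\|x^0\|\le1$, and let $\ell$ be the indicator vector of $F$ divided by $|F|$. Fix a rational $\lambda\in(\tau,a)$ and a small rational constant $\eta>0$. Define a symmetric matrix $\hat T$, acting on a vector $\xi$ and five scalars, by
$$\begin{aligned}
w&\mapsto\lambda w+\eta w'+\eta^3p, & \xi&\mapsto T\xi+\eta p\,x^0+\eta y\,\ell,\\
w'&\mapsto\lambda w'+\eta w-\eta p, & y&\mapsto by+\eta\langle\ell,\xi\rangle,\\
p&\mapsto\lambda p+\eta^3w-\eta w'+\eta\langle x^0,\xi\rangle,\qquad & y'&\mapsto(1-s)y'.
\end{aligned}$$
For small $\eta$, the block without $y'$ has spectrum in $((1-s)_+,\frac{1+b}2]$, and the block without $y$ and $y'$ has norm at most $a$.

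Iterate $\hat x^{n+1}=(\hat T\hat x^n)_+$ from $w=1$, with all other variables zero. At time $1$ we have $(w,w',p)=(\lambda,\eta,\eta^3)$. At time $2$ we have $\xi=\eta^4x^0$ and
$$p=0,\qquad w'\ge\eta w,\qquad\|\xi\|\le w'/2 .$$
These three relations persist while $y=0$. Indeed, the next value of $p$ is at most $(\eta^2w'-\eta w'/2)_+=0$, the next value of $w'$ is $\lambda w'+\eta w$, and $\|T\|\le\lambda$.

Hence $\xi=\eta^4x^n$ at time $n+2$ for $n\le n_F$, and $y$ first becomes positive at time $n_F+3$. Before that, each step multiplies $\|\hat x^n\|$ by at most $a$. Afterwards, each step multiplies $y$ by at least $b$.

Let $E$ change the sign of the first coordinate $w$, and put $Q=E(I-\hat T)E/s$. We can write $Q=K^*K$ with $K$ rational of polynomial size. To do so, take a rational $LDL^*$ factorization, write each pivot $i/j$ as $ij/j^2$, and split $ij$ into squares using its binary expansion.

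With $\omega=\mathbf 1$ and $h=K(\mathbf e_1+Q^{-1}\mathbf 1)$, the objective in (1) has gradient $Q(u-\mathbf e_1)$. The first coordinate of $\hat T\hat x^n$ always lies in $[0,1]$, so the IPTA iterates from $0$ are $u^n=\mathbf e_1+E\hat x^n$. Finally,
$$u^n-sK^*(Ku^n-h)=u^n+s\big(\mathbf 1-Q(u^n-\mathbf e_1)\big)\ge0,$$
so soft thresholding and positive thresholding agree along the sequence. □

We now construct a hitting problem whose hitting time is finite but doubly exponential. Fix rationals
$$\sigma<\beta_0<\alpha<\alpha'<\theta<\tau$$
and $\Gamma>1$ such that $\Omega:=(\beta_0/\alpha')^{\Gamma-1}\theta/\alpha'>1$. The constants in $O(\cdot)$ below depend only on these numbers. For $1\le k\le m$, put
$$\delta=\frac{\tau-\theta}{2m+1},\qquad\beta_k=\theta+(2k-1)\delta,\qquad\gamma_k=\beta_k+\delta,\qquad\chi_k=(1+2\delta)\frac{\gamma_k}{\beta_k}.$$
Let $\varepsilon=(C_0m)^{-7}$, where $C_0$ is a large integer constant. Choose an integer $n_*$, polynomial in $m$, such that
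$$(\alpha'/\theta)^{n_*}\le\varepsilon^9,\qquad\Omega^{n_*}\ge\varepsilon^{-1},\qquad(1-\delta/4)^{(\Gamma-1)n_*}\le\varepsilon^8. \tag{8}$$

The variables are $z$, $r_0$, $q_{m+1}$ and, for each level $1\le k\le m$, the six variables $q_k,g_k,g_k',r_k,c_k,p_k$. We abbreviate
$$G_k=g_k+g'_k,\qquad d_k=g_k-g'_k,\qquad P_k=\sum_{k<l\le m}p_l,$$
$$R_k=\sum_{0\le j<k}r_j,\qquad Y_k=\sum_{1\le j<k}(q_j+G_j+c_j+p_j),$$
and set $c_0=p_0=d_{m+1}=0$. Define $T$ by
$$\begin{aligned}
z&\mapsto\alpha z+\varepsilon\textstyle\sum_lq_l,\\
q_k&\mapsto\alpha q_k+\varepsilon(z+d_k-R_k)-\varepsilon^4P_k,\\
g_k,\ g_k'&\mapsto\tfrac12(\gamma_kG_k\pm\alpha d_k)\pm\varepsilon q_k+\varepsilon c_k+\chi_k\varepsilon^3p_k-\varepsilon^4P_k,\\
r_k&\mapsto\beta_kr_k-\varepsilon c_k-\varepsilon^3p_k-\varepsilon\textstyle\sum_{l>k}q_l+\varepsilon^4P_k,\\
c_k&\mapsto\alpha c_k+\varepsilon(G_k-r_k)-\varepsilon p_k-\varepsilon^4P_k,\\
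p_k&\mapsto\alpha p_k+\varepsilon^3(\chi_kG_k-r_k)-\varepsilon c_k+\varepsilon^4(R_k-Y_k)-\varepsilon^4P_k,
\end{aligned}\tag{9}$$
with the upper signs for $g_k$ and the lower signs for $g_k'$. This matrix is symmetric. Its spectrum is within $O(m\varepsilon)$ of the numbers $\alpha,\beta_k,\gamma_k$, and so lies in $[\sigma,\tau]$.

Informally, the guard $r_k$ keeps all higher gates $q_l$ at zero. When the guards below level $k$ have died out, $q_k$ opens and starts $G_k$. When $G_k$ overtakes $r_k$, a short pulse $p_k$ restarts all lower levels. Then $c_k$ ends the pulse and removes $r_k$.

We write time as an argument. The orbit starts at time $n_*$ with $r_j=\theta^{n_*}$ for all $j$, with $z=(\alpha')^{n_*}$, and with all other variables zero. Put $e_n=(\alpha')^n$. Since $|d_k(n+1)|\le\alpha|d_k(n)|+2\varepsilon q_k(n)$, induction gives
$$z(n),\ q_k(n),\ |d_k(n)|\le e_n\le\varepsilon^9\theta^n,\qquad z(n+1)\ge\alpha z(n)>0. \tag{10}$$
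Consequently,
$$R_k(n)\ge e_n/\varepsilon\quad\Longrightarrow\quad q_l(n+1)=0\ \text{ for all }l\ge k. \tag{11}$$

The *$k$-run* from a given state is the iteration in which all $p_l$ with $l>k$ are held at zero. Every $k$-run preserves (10), and hence satisfies (11). A nonnegative state at a time $n_0\ge n_*$ is called *$k$-ready* if:

- it satisfies the bounds in (10), with $z>0$;
- all $q_l$ vanish, and $G_j=c_j=p_j=0$ for $1\le j\le k$;
- for some $\zeta\ge\theta^{n_0}$, one has $\zeta\le r_j\le\varepsilon^{-1/2}\zeta$ for $0\le j\le k$.

**Lemma 3.7.** *Let $0\le k\le m$. In the $k$-run from a $k$-ready state at time $n_0$:*

(a) *$R_{k+1}(n)\ge e_n/\varepsilon$ for $n_0\le n\le\Gamma^{2^k}n_0$;*

(b) *$R_{k+1}(n)/z(n)\to0$.*

***Proof.*** Let $k=0$. While all $q_l$ vanish, $r_0$ is multiplied by $\beta_0$ in each step. For $n\le\Gamma n_0$ this gives $r_0(n)/e_n\ge\Omega^{n_0}\ge1/\varepsilon$, so (11) keeps the $q_l$ at zero. This proves (a). Part (b) follows from $r_0(n+1)\le\beta_0r_0(n)$, (10) and $\beta_0<\alpha$.

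Now let $k\ge1$, and assume the lemma for $k-1$. We omit the index $k$ from $q,G,r,c,p,\beta,\gamma,\chi$, and put
$$V=\max\{G,r\},\qquad W=Y_k+\varepsilon^2R_k .$$
In the $k$-run we have $P_k=0$. Since $|d_k|\le G$, (9) gives
$$\gamma G(n)\le G(n+1)\le\gamma G(n)+2\varepsilon\big(c(n)+p(n)+e_n\big),\qquad r(n+1)\le\beta r(n). \tag{12}$$
All rates below level $k$ are at most $\beta-\delta$. Dropping negative terms in (9), we get
$$\begin{aligned}Y_k(n+1)&\le(\beta-\delta+O(\varepsilon))Y_k(n)+2m\varepsilon e_n+m\varepsilon^4R_k(n),\\ R_k(n+1)&\le(\beta-\delta)R_k(n)+m\varepsilon^4\big(Y_k(n)+p(n)\big),\end{aligned}$$
and therefore
$$W(n+1)\le(\beta-\delta/2)W(n)+e_n+m\varepsilon^6p(n). \tag{13}$$
Let $t\le\infty$ be the last time at which $G\le r$. By (12), $G\le r$ on all of $[n_0,t]$. Hence $c=0$ on this interval.

*Step 1: bounds valid at all times.* We claim that, for $n\ge n_0$,
$$V(n)\ge\theta^n,\qquad(\beta-\delta/4)V(n)\le V(n+1)\le V(n), \tag{14}$$
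$$c(n)\le C_1\varepsilon V(n),\qquad p(n)\le C_1\varepsilon^3V(n), \tag{15}$$
$$W(n)\le\big(m\varepsilon^{3/2}(1-\delta/4)^{n-n_0}+O(m^2\varepsilon^9)\big)V(n)\le\tfrac\varepsilon2V(n), \tag{16}$$
where $C_1=(\chi+1)/(\theta-\alpha)=O(1)$. The bounds on $V(n_0)$, $c(n_0)$, $p(n_0)$ and $W(n_0)$ follow from readiness. We argue by induction on $n$.

If $n\le t$, then $V(n)=r(n)$, and (11) has kept all $q_l$ with $l>k$ at zero. So $r(n+1)\ge(\beta-O(\varepsilon^2))r(n)$. If $n>t$, then $V(n+1)\ge\gamma V(n)$. Together with (12) and $\beta-\delta/4\ge\theta$, this gives (14).

Next, (9) and $\varepsilon^4R_k\le\varepsilon^2W$ yield
$$c(n+1)\le(\alpha C_1+1)\varepsilon V(n),\qquad p(n+1)\le(\alpha C_1+\chi+1)\varepsilon^3V(n).$$
Since $V(n+1)\ge\theta V(n)$, this gives (15) at time $n+1$. Finally, (13) yields
$$\frac{W(n+1)}{V(n+1)}\le\Big(1-\frac\delta4\Big)\frac{W(n)}{V(n)}+O(m\varepsilon^9),$$
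which gives (16), because $1/\delta=O(m)$.

*Step 2: the lower levels run once.* Suppose that $G(n)=c(n)=p(n)=0$. Then $G(n+1)=\varepsilon q(n)$ and $c(n+1)=0$. By (16), also $p(n+1)\le(-\varepsilon^3r(n)+\varepsilon^2W(n))_+=0$. So, until $G$ becomes positive, the $k$-run coincides with the $(k-1)$-run.

Part (a) for $k-1$ and (11) now show that
$$t\ge\Gamma^{2^{k-1}}n_0. \tag{17}$$
If $G$ stayed zero forever, part (b) for $k-1$ would make $q$ positive, and then $G$ as well. So $G$ becomes positive, and (12) gives $t<\infty$.

Put $v=r(t)$. Since $t-n_0\ge(\Gamma-1)n_*$ and $(\beta-\delta/4)/\theta\ge(1-\delta/4)^{-1}$, we obtain from (8), (14) and (16) that
$$v\ge\varepsilon^{-8}\theta^t,\qquad W(n)=O(m^2\varepsilon^9)\,v\quad\text{for }n\ge t. \tag{18}$$

*Step 3: the pulse.* From $G(t+1)>r(t+1)$, (12) and (15), we get $G(t)\ge(\beta/\gamma-O(\varepsilon^2))v$. Hence $\chi G(t)-r(t)\ge(2\delta-O(\varepsilon^2))v$. Since $c(t)=0$ and $Y_k\le W$, it follows that
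$$p(t+1)\ge\delta\varepsilon^3v. \tag{19}$$

For $n\ge t+2$, (12) gives $r(n)\le(1-\delta)G(n)$. By (14) and (15), $c(n+1)\ge\frac12\delta\varepsilon V(n+1)$. In the update of $p$, the term $-\varepsilon c$ then outweighs the positive terms, which are $O(\varepsilon^3)V$. Therefore
$$p(n)=0\quad\text{for all }n\ge t+4. \tag{20}$$
Since $r/G\to0$, the same lower bound on $c$ shows that $r(n)=0$ for large $n$.

The guard $r$ does survive the pulse. For $n\ge t$, we have $r(n+1)\ge\beta r(n)-O(\varepsilon^2)v$ as long as the higher gates vanish. With (11) and (18), this gives
$$r(n)\ge\theta^4v/2\ge e_n/\varepsilon\quad\text{for }t\le n\le t+4. \tag{21}$$

*Step 4: the lower levels are reset.* Consider the step from time $t+1$ to time $t+2$. By (19), each of $q_j,g_j,g_j',c_j,p_j$ with $1\le j<k$ receives a term at most $-\delta\varepsilon^7v$. By (10) and (18), its positive terms sum to $O(m^2\varepsilon^9)v$. So all these variables vanish at time $t+2$. In the same way, $r_j(t+2)\ge\delta\varepsilon^7v/2$ for $0\le j<k$.

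Put $\zeta=\beta_0^2\delta\varepsilon^7v/4$. By (18), $\zeta\ge\theta^t$. We claim that at the times $t+2$, $t+3$ and $t+4$,
$$Y_k=0,\qquad\zeta\le r_j\le\varepsilon^{-1/2}\zeta\quad(0\le j<k).$$
The upper bound holds because $r_j\le W/\varepsilon^2=O(m^2\varepsilon^7)v$. While $Y_k=0$, we have $r_j(n+1)\ge\beta_0r_j(n)-(m+1)\varepsilon e_n$, which gives the lower bound.

These bounds in turn keep $Y_k$ at zero. All gates close by (11). The variables $g_j,g_j',c_j$ have no positive input. The input to $p_j$ is at most $-\varepsilon^3\zeta+m\varepsilon^{7/2}\zeta<0$. This proves the claim, and shows that the state at time $n_1=t+4$ is $(k-1)$-ready.

*Step 5: the lower levels run again.* By (20), from time $n_1$ on the $k$-run is the $(k-1)$-run. Inequality (a) holds on $[n_0,n_1]$ by (14) and (21). It holds on $[n_1,\Gamma^{2^{k-1}}n_1]$ by the induction hypothesis. By (17), $\Gamma^{2^{k-1}}n_1\ge\Gamma^{2^k}n_0$, so (a) is proved. Part (b) follows from the induction hypothesis, because $r$ eventually vanishes. □

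***Proof of Theorem 3.5.*** The initial state is $m$-ready, and the $m$-run is the orbit of (9) itself. Let $F$ consist of the index of $q_{m+1}$. By Lemma 3.7(a) and (11), $n_F\ge(\Gamma^{2^m}-1)n_*$. By Lemma 3.7(b), $n_F<\infty$. Increasing $m$ by a constant makes $n_F\ge2^{2^m}$, and Lemma 3.6 completes the proof. □

### 3.3. *Complexity of the rate and of the limit*

Recall that EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$.

**Theorem 3.8.** *Given a standard instance for which $\rho\le a$ or $\rho\ge b$, it is EXPTIME-hard to decide which case holds. In particular, no polynomial-time algorithm approximates $\rho$ on all standard instances with error less than $(b-a)/2$.*

We need two lemmas. The first is the simulation of [18], in the form used here.

**Lemma 3.9.** *Fix a language in EXPTIME. From a word one can compute in polynomial time a polynomially bounded integer $m$, a rational $d\times d$ matrix $B$ and a rational vector $\xi^0\in[0,1]^d$ with the following property. Put $\xi^{n+1}=(B\xi^n)_+$. If the word is in the language, then $\xi^n_d>0$ for some $n\le2^m$. Otherwise $\xi^n_d=0$ for all $n$.*

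***Proof.*** Take a one-tape exponential-time machine with alphabet $\{0,1\}$, blank $0$ and absorbing halting states. Encode the state by indicator variables, and each half $a_1a_2\ldots$ of the tape by $r=\sum_i2a_i3^{-i}$. Then $a_1=(3r-1)_+-(3r-2)_+$.

Consider a combination of a state and two leading bits. Its indicator is $\iota=(\iota_1+\iota_2+\iota_3-2)_+$, where the $\iota_j$ are the three separate indicators. When $\iota=1$, each new half-tape is an affine function $\varphi$ of the two old ones, and $\varphi\le3$ on $[0,1]^2$. So the new half-tape is the sum of $(\varphi-3+3\iota)_+$ over all combinations. The new state indicators are sums of the $\iota$.

Thus one machine step is a composition of four maps $x\mapsto(B_ix)_+$, each carrying a coordinate equal to $1$. Arrange the $B_i$ cyclically as blocks of $B$, and let coordinate $d$ be the indicator of acceptance. □

**Lemma 3.10.** *Let $H=3\cdot2^m$. There are a strictly lower triangular integer matrix $A$, of order $D=O(m)$ and polynomial size, and a vector $\hat v(0)\in\{0,1,2\}^D$ with the following property. The orbit $\hat v(n+1)=(\hat v(n)+A\hat v(n))_+$ has coordinates $\hat c_0,\hat c_1,\hat c_2$ such that $\hat c_j(n)=0$ if $n\le H$ and $n+1\equiv j\pmod3$, and $\hat c_j(n)\ge1$ otherwise. Each such zero with $n\ge1$ is the positive part of $-1$.*

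***Proof.*** We add coordinates one at a time. Call the corresponding entry of $A\hat v$ the *input* of a coordinate, and call an integer combination of existing coordinates a *signal*. The first two coordinates start at $1$. The first has input $0$, and so provides the constant signal $1$. The second has input $-1$, and so is the indicator of time $0$.

Let $\varphi$ be a $0$–$1$ signal whose ones are more than $k\ge1$ steps apart. Let $y_k$ be a new coordinate that starts at $0$ and has input $(k+1)\varphi-1$. It satisfies
$$y_k(n)=\sum_{l<n}\varphi(l)\big(k+1-(n-l)\big)_+ .$$
With $y_0=y_{-1}=0$, the signal $y_k-2y_{k-1}+y_{k-2}$ is therefore $\varphi$ delayed by $k$ steps.

Start from the indicator of time $0$. Successively add to the current signal its delay by $H/2,H/4,\dots,3$. Two further delays then give, for $j=0,1,2$, the indicator $\varphi_j$ of $\{n<H:n\equiv j\pmod3\}$. Finally, give $\hat c_j$ the input $1-4\varphi_{j+1}$, with indices modulo $3$, and take $(\hat c_0,\hat c_1,\hat c_2)=(1,0,2)$ at time $0$. □

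***Proof of Theorem 3.8.*** Take the data of Lemmas 3.9 and 3.10. We use variables $v\in\mathbb R^D$ and $X_0,X_1,X_2\in\mathbb R^d$, with indices of $X$ modulo $3$. Let $c_j=v_{i_j}$ be the coordinate corresponding to $\hat c_j$. Define a symmetric matrix $W$ by the following entries and their transposes:

- $\varepsilon^{i-l}A_{il}$ in row $v_i$ and column $v_l$, for $i>l$;
- $-4\varepsilon^{D+1-i_j}$ in each row of $X_j$ and column $c_j$;
- the block $\varepsilon B$ in rows $X_{j+1}$ and columns $X_j$.

Put $\sigma'=(\sigma+\tau)/2$ and $T=\sigma'(I+W)$. For a sufficiently small $\varepsilon=2^{-\mathrm{poly}}$, the spectrum of $T$ lies in $[\sigma,\tau]$, and $\varepsilon(\|B\|_\infty+\|B^*\|_\infty)\le1$.

Write the coordinates of an orbit of $T$ as $(\sigma')^n\varepsilon^iv_i(n)$ and $(\sigma')^n\varepsilon^{D+1}X_j(n)$. Then
$$\begin{aligned}v(n+1)&=\big(v(n)+Av(n)+e(n)\big)_+,\\X_j(n+1)&=\big(X_j(n)+\varepsilon BX_{j-1}(n)+\varepsilon B^*X_{j+1}(n)-4c_j(n)\mathbf 1\big)_+,\end{aligned}\tag{22}$$
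where $e(n)$ comes from the transposed entries and satisfies
$$\|e(n)\|_\infty\le2^{\mathrm{poly}}\varepsilon^2\max\{\|v(n)\|_\infty,\|X(n)\|_\infty\}.$$
Here the polynomial does not depend on $\varepsilon$. Start from $v=\hat v(0)$, $X_0=\xi^0$ and $X_1=X_2=0$.

We claim that, for $n\le H+1$:

1. $\|v(n)-\hat v(n)\|_\infty\le1/4$, and $c_j(n)=0$ whenever $\hat c_j(n)=0$;
2. $X_j(n)=\varepsilon^n\xi^n$ if $j\equiv n\pmod3$, and $X_j(n)=0$ otherwise.

Let $|A|$ be the entrywise modulus of $A$. It is nilpotent, so
$$\|(I+|A|)^n\|_\infty\le(1+n\|A\|_\infty)^D\le2^{\mathrm{poly}}\qquad(n\le H+1).$$
In particular, $\|\hat v(n)\|_\infty\le2^{\mathrm{poly}}$ at these times.

Suppose that the claim holds up to time $n\le H$. Then $\|X(l)\|_\infty\le1$ for $l\le n$. The arguments of the positive parts that define $v(n+1)$ and $\hat v(n+1)$ differ entrywise by at most
$$\sum_{l\le n}(I+|A|)^{n-l}|e(l)|\le2^{\mathrm{poly}}\varepsilon^2\,\mathbf 1\le\tfrac14\mathbf 1,$$
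for a suitable $\varepsilon=2^{-\mathrm{poly}}$. By the margin in Lemma 3.10, assertion 1 holds at time $n+1$.

In (22), a block with $c_j(n)\ge3/4$ is set to zero. The remaining block has $j\equiv n+1$, $c_j(n)=0$ and $X_j(n)=X_{j+1}(n)=0$. It therefore becomes exactly $\varepsilon^{n+1}\xi^{n+1}$. This proves the claim.

At time $H+1$, all three $c_j$ are at least $3/4$. So $X(H+2)=0$, and by (22) $X$ remains zero forever. Let $F$ consist of the three copies of coordinate $d$. Then $n_F<\infty$ if and only if the word is in the language, and Lemma 3.6 completes the reduction. The last assertion follows because $\mathrm P\ne\mathrm{EXPTIME}$, by the time hierarchy theorem. □

In [21, Example 3.5], the solution set is a segment, and the POSP is verified at its interior points. Our last result shows that, for general instances with a segment of solutions, one cannot efficiently tell whether the limit is an endpoint.

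**Corollary 3.11.** *Consider instances with the fixed stepsize $s$, $\|K\|=1$, $\omega=\mathbf 1$ and $u^0=0$ whose solution set is a segment. Deciding whether a given index lies in $\mathrm{supp}(\bar u)$ is EXPTIME-hard. Moreover, for each $m$ there is such an instance, of size polynomial in $m$, for which a coordinate of $\bar u$ lies in $(0,a^{2^{2^m}}]$.*

***Proof.*** To the instance of Lemma 3.6, add unknowns $t_1,t_2,t_3\ge0$ and the cost
$$\frac\nu2\big[(2t_2+t_3-5R)^2+(5t_1-t_2+2t_3+y)^2\big].$$
Here $\nu>0$ is a rational constant so small that $5s\nu\le1$ and the Hessian still has norm $1$, and $R=1/(s\nu)$.

The kernel of the Hessian is spanned by $t=(1,1,-2)$. This vector is orthogonal to $\mathbf 1$, and the objective is constant along it. So the objective again has the form (1) with $\omega=\mathbf 1$, up to a constant. At a solution, the old unknowns equal $\mathbf e_1$ and both squares vanish. Thus the solution set is a segment, with $t_1=0$ at one end.

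Ignore the constraints on $t_2$ and $t_3$ for a moment. Then $2t_2+t_3$ evolves on its own and is at least $25$ from time $1$ on. The component of the iterate orthogonal to $t=(0,2,1)$ follows a nonexpansive iteration with fixed point $(\mathbf e_1,0)$, and starts at distance $1$ from it. Hence $t_2,t_3>0$ from time $1$ on, and the ignored constraints never act.

It follows that $t_1+t_2-2t_3$ changes only when thresholding raises $t_1$, and then it increases. Its limit is $6\bar t_1$, because the second square vanishes in the limit.

Up to the first time at which $y>0$, we have $t_1=0$ and $t_2=2t_3$. At that time the gradient step makes $t_1$ negative, so thresholding raises it. Thus $\bar t_1>0$ if and only if $n_F<\infty$. In that case, nonexpansiveness from time $n_F$ on gives $\bar t_1\le a^{n_F}$. The two assertions follow by using the hitting problems of Theorems 3.8 and 3.5. □

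**Remark 1.** (i) Standard instances have injective $K$, so they satisfy the POSP. They violate strict complementarity, and this is necessary for a doubly exponentially late switch. If $K$ is injective and strict complementarity holds, then $Z=\emptyset$ in Lemma 3.2, and all switches occur within $2^{\mathrm{poly}}$ iterations.

(ii) The lower bounds concern exact arithmetic. The late change of rate happens when the error is far below any practical tolerance. They limit what an asymptotic analysis can certify, and do not say that (1) is hard to solve.

(iii) Theorems 3.1 and 3.5 match up to the polynomial in the top exponent. By the proof of Theorem 3.1, $\bar u$ can be computed, and $\rho$ approximated within $2^{-L}$, in doubly exponential time. We have not closed the gap between this bound and EXPTIME-hardness.

## References

[1] Attouch H, Bolte J, Svaiter BF. Convergence of descent methods for semi-algebraic and tame problems. Math Program. 2013;137:91–129.

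[2] Bournez O, Cohen J, Wurm A. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840; 2026.

[3] Bredies K, Lorenz DA. Linear convergence of iterative soft-thresholding. J Fourier Anal Appl. 2008;14:813–837.

[4] Camlibel MK, Pang JS, Shen J. Conewise linear systems: non-Zenoness and observability. SIAM J Control Optim. 2006;45:1769–1800.

[5] Chatziafratis V, Roughgarden T, Wang JR. On the computational power of online gradient descent. Proceedings of COLT; 2019.

[6] D'Acunto D, Kurdyka K. Bounding the length of gradient trajectories. Ann Polon Math. 2021;127:13–50.

[7] Daubechies I, Defrise M, De Mol C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Commun Pure Appl Math. 2004;57:1413–1457.

[8] Fearnley J, Savani R. The complexity of the simplex method. Proceedings of STOC; 2015.

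[9] Garrigos G, Rosasco L, Villa S. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. ESAIM Control Optim Calc Var. 2020;26:28.

[10] Hale ET, Yin W, Zhang Y. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. SIAM J Optim. 2008;19:1107–1130.

[11] Hoffman AJ. On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand. 1952;49:263–265.

[12] Liang J, Fadili J, Peyré G. Activity identification and local linear convergence of forward–backward-type methods. SIAM J Optim. 2017;27:408–437.

[13] Mahler K. An inequality for the discriminant of a polynomial. Michigan Math J. 1964;11:257–262.

[14] Mairal J, Yu B. Complexity analysis of the Lasso regularization path. Proceedings of ICML; 2012.

[15] Nutini J, Schmidt M, Hare W. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? Optim Lett. 2019;13:645–655.

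[16] Orponen P. The computational power of discrete Hopfield nets with hidden units. Neural Comput. 1996;8:403–415.

[17] Schrijver A. Theory of Linear and Integer Programming. Chichester: Wiley; 1986.

[18] Siegelmann HT, Sontag ED. On the computational power of neural nets. J Comput Syst Sci. 1995;50:132–150.

[19] Šíma J, Orponen P. Continuous-time symmetric Hopfield nets are computationally universal. Neural Comput. 2003;15:693–733.

[20] Tao S, Boley D, Zhang S. Local linear convergence of ISTA and FISTA on the LASSO problem. SIAM J Optim. 2016;26:313–336.

[21] Zhang L, Hu Y, Yu CKW, Wang J. Iterative positive thresholding algorithm for non-negative sparse optimization. Optimization. 2018;67:1345–1363.
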